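\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,euscript,hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\sC}{\EuScript{C}}
\newcommand{\sH}{\EuScript{H}}
\newcommand{\sN}{\EuScript{N}}
\newcommand{\sR}{\EuScript{R}}
\newcommand{\bbR}{\mathbb{R}}
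\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Stab}{\mathrm{STAB}}
\newcommand{\Thb}{\mathrm{TH}}
\newcommand{\Qstab}{\mathrm{QSTAB}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\title{\textbf{Weyl Laws for Spectrahedra of Covariance Completions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the eigenvalues can decay over the spectrahedron of positive completions of a partially observed covariance operator. For a class of covariances that includes Brownian motion and the Mat\'ern family, we show that the least and the greatest variance left unexplained by $q$ principal components both obey a Weyl law as $q\to\infty$. The greatest is asymptotic to the true value. The least is attained at extreme points, and its constant depends only on the graph of observed blocks and on the eigenvalue asymptotics of the diagonal blocks. This constant is given by an explicit convex program, for all choices of the diagonal asymptotics, exactly when the graph is perfect. We obtain sharp asymptotic bounds for principal components analysis of functional fragments, in closed form for bands. For general graphs, we show that no algorithm approximates the constant within a certain fixed factor, even for Brownian motion.
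\end{abstract}

\tableofcontents

\section{Introduction}

Let $\sH=\bigoplus_{v\in V}\sH_v$ be a finite direct sum of real separable Hilbert spaces, let $G$ be a graph on $V$, and let $\bK$ be a positive trace-class operator on $\sH$. Suppose that the block $\bK_{uv}$ is known only when $u=v$ or when $u$ and $v$ are adjacent, which we write as $u\sim v$. The operators compatible with this information form the spectrahedron of \emph{completions}
\begin{equation}\label{eqn:completions}
\sC_G(\bK)=\big\{\bP\succeq\bzero:\ \bP_{uv}=\bK_{uv}\mbox{ whenever }u=v\mbox{ or }u\sim v\big\}.
\end{equation}
Let $T_q(\bP)$ be the sum of all but the $q$ largest eigenvalues of $\bP$. We ask which values $T_q$ takes on $\sC_G(\bK)$ when $q$ is large.

Under finitely many constraints, the extreme points of a spectrahedron have low rank \cite{pataki,source}. In \eqref{eqn:completions} there are infinitely many constraints and typically no point has finite rank. The minimum of the concave function $T_q$ then measures how close to rank $q$ an extreme point can come. The question also has a statistical meaning. If $\bK$ is the covariance of a random function of which only fragments are observed, then $T_q(\bK)$ is the variance that $q$ principal components fail to explain, and the range of $T_q$ on $\sC_G(\bK)$ is all that the observed covariances reveal about it.

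Much of the literature on fragments seeks assumptions under which the completion is unique \cite{descary,delaigle}. Waghmare and Panaretos \cite{completion,pdcompletion} showed that uniqueness is restrictive and described the set of all completions. In \cite[Section 5.1]{source}, which prompted this work, they propose bounding the sum of the $q$ largest eigenvalues over this set. For $q=1$ they keep finitely many constraints and reduce the problem to a search over operators whose rank grows with the number of constraints kept. In finite dimensions, with scalar blocks and $\bK=\bI$, the maximum of the top eigenvalue is the Lov\'asz number of $G$ \cite{lovasz}, and minimizing the rank is NP-hard by a reduction from coloring \cite{peeters}. For graphs without edges the answer follows from Ky Fan's inequalities. We know of no earlier study of the eigenvalue asymptotics over the set of completions.

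We assume that the eigenvalues of each diagonal block decay like a multiple of $n^{-\alpha}$, and that conditioning on the other blocks does not change this to leading order. We prove that the range of $T_q(\bP)/T_q(\bK)$ then converges to an interval $[\rho,1]$. For perfect graphs, which cover the case of fragments, $\rho$ is the value of a convex program with one constraint for each clique, and the validity of this formula characterizes perfect graphs. For instance, if Brownian motion or a Mat\'ern process on $[0,1]$ has its covariance observed on the band $|s-t|\le\delta$, and $1=k\delta+\eta$ with $k$ an integer and $0\le\eta<\delta$, then
\[
\rho=\Big(\eta\,(k+1)^{1/\alpha}+(\delta-\eta)\,k^{1/\alpha}\Big)^{\alpha}.
\]
For general graphs we bound $\rho$ from both sides and show that it is not computable.

Several ideas are borrowed. Our hypothesis is an abstract form of Dirichlet--Neumann bracketing. Detecting perfection by minimizing a separable convex function follows the treatment of graph entropy in \cite{cklms}. Assigning projections to vertices is the idea behind the projective packings of \cite{mr}. The uncomputability result rests on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre}, through its consequence for quantum $3$-coloring \cite{culf,harris}.

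Section \ref{sec:background} collects the facts we need about eigenvalues and graphs. Section \ref{sec:problem} establishes the Weyl law and bounds its constant. Section \ref{sec:graphs} deals with perfect graphs and with uncomputability, and Section \ref{sec:applications} with stochastic processes.

\section{Background and Notation}\label{sec:background}

We fix $\alpha>1$ throughout and put $\beta=\alpha-1$. We write $\sR(\bA)$ and $\sN(\bA)$ for the range and null space of $\bA$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, $|\bA|=(\bA^*\bA)^{1/2}$, and $(f\otimes g)h=\langle g,h\rangle f$. Projections are orthogonal. Singular values $s_n$, and eigenvalues $\lambda_n$ of positive operators, are listed in decreasing order.

The following facts are standard; see \cite[Chapter II]{gk} for the underlying inequalities. For a positive trace-class $\bP$, Ky Fan's principle states that
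\begin{equation}\label{eqn:kyfan}
T_q(\bP)=\sum_{n>q}\lambda_n(\bP)=\min\big\{\Tr(\bI-\bW)\bP:\ \bzero\preceq\bW\preceq\bI,\ \Tr\bW\le q\big\},
\end{equation}
and the minimum is attained at the projection onto $q$ leading eigenvectors. Hence $T_q$ is concave, and for positive $\bA$ and $\bB$,
\begin{equation}\label{eqn:add}
T_q(\bA)+T_q(\bB)\le T_q(\bA+\bB),\qquad T_{q+k}(\bA+\bB)\le T_q(\bA)+T_k(\bB).
\end{equation}
The \emph{Weyl constant} of $\bP$ is
\[
w(\bP)=\lim_{n\to\infty}n^{\alpha}\lambda_n(\bP)=\lim_{q\to\infty}\beta q^{\beta}T_q(\bP).
\]
Since $\lambda_n$ is monotone, if one of these limits exists then so does the other, and they agree. Counting the eigenvalues above a threshold shows that $w^{1/\alpha}$ is additive over orthogonal direct sums.

We call a compact operator \emph{negligible} if $s_n=o(n^{-\alpha})$. We have
\[
s_{m+n-1}(\bA+\bB)\le s_m(\bA)+s_n(\bB),\qquad s_{m+n-1}(\bA\bB)\le s_m(\bA)s_n(\bB).
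\]
It follows that the negligible operators form an ideal and that a negligible perturbation does not change a Weyl constant. It also follows that the product of an operator with $s_n=O(n^{-\alpha/2})$ and one with $s_n=o(n^{-\alpha/2})$, in either order, is negligible.

A set of vertices of $G$ is \emph{stable} if no two of them are adjacent, and is a \emph{clique} if every two are. The graph is \emph{perfect} if the chromatic number of every induced subgraph equals its clique number. Intersection graphs of intervals are perfect. We use three subsets of $[0,\infty)^V$:
\begin{itemize}
\item $\Stab$ is the convex hull of the indicator vectors of stable sets.
\item $\Thb$ consists of those $x$ for which some Hilbert space contains a unit vector $z$ and vectors $z_v$ with $x_v=\langle z,z_v\rangle=\|z_v\|^2$ and $\langle z_u,z_v\rangle=0$ for $u\sim v$.
\item $\Qstab$ consists of those $x$ with $\sum_{v\in C}x_v\le1$ for every clique $C$.
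\end{itemize}
These sets are \emph{convex corners}: they are compact and convex, have nonempty interior, and are closed under decreasing a coordinate towards $0$. We always have $\Stab\subset\Thb\subset\Qstab$. The three sets coincide if $G$ is perfect, and both inclusions are strict otherwise \cite[Section 9.3]{gls}.

For weights $w\in(0,\infty)^V$ and a convex corner $B$, we define
\[
\Phi_w(x)=\sum_{v\in V}w_vx_v^{-\beta}\in(0,\infty],\qquad \Phi_w(B)=\min_{x\in B}\Phi_w(x).
\]

\section{Problem Statement and Results}\label{sec:problem}

Let $\bE_v$ be the projection onto $\sH_v$. We write $\bA_{uv}=\bE_u\bA\bE_v$ and $\bA^{\mathrm d}=\sum_v\bA_{vv}$, and we abbreviate $\bA_{vv}$ to $\bA_v$ when $\bA$ is block diagonal. The quantities of interest are
\[
\tau_q(\bK)=\min_{\bP\in\sC_G(\bK)}T_q(\bP),\qquad \sigma_q(\bK)=\max_{\bP\in\sC_G(\bK)}T_q(\bP).
\]
For a block diagonal projection $\bQ$ of finite rank, every completion satisfies $\|\bP-\bQ\bP\bQ\|_1^2\le4\Tr\bK\cdot\Tr(\bI-\bQ)\bK$. Thus the closed convex set $\sC_G(\bK)$ is compact in trace norm. The range of $T_q$ on it is therefore $[\tau_q(\bK),\sigma_q(\bK)]$, and by Bauer's principle $\tau_q(\bK)$ is attained at an extreme point.

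To state our hypothesis, put $\bX=\sqrt{\bK}$ and $\bX_v=\bE_v\bX$. Let $\bPi_v$ be the projection onto $\bigcap_{u\ne v}\sN(\bX_u)$, and define
\[
\bK_v^\circ=\bX\bPi_v\bX^*=\bX_v\bPi_v\bX_v^*.
\]
This is the shorted operator of $\bK$ to $\sH_v$ \cite{anderson}, that is, the residual covariance of the block $v$ after linear regression on all other blocks. It is the largest positive operator on $\sH_v$ that is dominated by $\bK$. Indeed, if $\bL$ is such an operator, then Douglas' lemma \cite{douglas} gives $\sqrt{\bL}=\bX\bC$ for a contraction $\bC$. As $\bX_u\bC=\bzero$ for $u\neq v$, we have $\bC=\bPi_v\bC$, and so $\bL\preceq\bK_v^\circ$.

\begin{definition}
The operator $\bK$ is \emph{regular} with weights $w\in(0,\infty)^V$ if $w(\bK_{vv})=w(\bK_v^\circ)=w_v$ for every $v\in V$.
\end{definition}

Regularity does not involve $G$, and it is required only of $\bK$, not of the other completions. We verify it for standard processes in Section \ref{sec:applications}.

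\subsection{Decoupling the Blocks}

Each $\bK_v^\circ$ is dominated by $\bK$, but their sum need not be. Our first result repairs this at a negligible cost.

\begin{theorem}[Decoupling]\label{thm:decoupling}
If $\bK$ is regular, there are block diagonal operators $\bM$ and $\bM'$ such that $\bzero\preceq\bM\preceq\bK\preceq\bM'$ and $\bM'-\bM$ is negligible. In particular, $w(\bM_v)=w(\bM'_v)=w_v$ and
\[
w(\bK)=w(\bK^{\mathrm d})=\Big(\sum_vw_v^{1/\alpha}\Big)^{\alpha}.
\]
\end{theorem}

\begin{proof}
Put $\bY_v=\bX_v\bPi_v=\bX\bPi_v$ and $\bZ_v=\bX_v(\bI-\bPi_v)$. Then $\bY_v\bY_v^*=\bK_v^\circ$ and $\bZ_v\bZ_v^*=\bK_{vv}-\bK_v^\circ$. By \eqref{eqn:add},
\[
T_q(\bZ_v\bZ_v^*)\le T_q(\bK_{vv})-T_q(\bK_v^\circ)=o(q^{-\beta}).
\]
Thus $s_n(\bZ_v)=o(n^{-\alpha/2})$, while $s_n(\bX_v)$ and $s_n(\bY_v)$ are $O(n^{-\alpha/2})$. For $u\ne v$ we have $\bX_u\bPi_v=\bzero$, so $\bK_{uv}=\bX_u\bZ_v^*$ is negligible. Hence $\bK-\sum_v\bK_v^\circ$ is negligible.

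Let $\bS_{uv}=|\bPi_u\bPi_v|$ and $\bS_v=\sum_{u\ne v}\bS_{uv}$, so that $\bS_v=\bPi_v\bS_v\bPi_v$. For vectors $f_v\in\sR(\bPi_v)$, the polar decomposition of $\bPi_u\bPi_v$ and the Cauchy--Schwarz inequality give
\[
2\langle f_u,f_v\rangle=2\langle f_u,\bPi_u\bPi_vf_v\rangle\le\langle f_u,\bS_{vu}f_u\rangle+\langle f_v,\bS_{uv}f_v\rangle.
\]
Therefore $\|\sum_vf_v\|^2\le\sum_v\langle f_v,(\bI+\bS_v)f_v\rangle$. This says that the row operator with entries $(\bI+\bS_v)^{-1/2}\bPi_v$ is a contraction, so $\sum_v\bPi_v(\bI+\bS_v)^{-1}\bPi_v\preceq\bI$. Conjugating by $\bX$, we find that the block diagonal operator with blocks
\[
\bM_v=\bY_v(\bI+\bS_v)^{-1}\bY_v^*
\]
satisfies $\bzero\preceq\bM\preceq\bK$. Moreover,
\[
\bzero\preceq\bK_v^\circ-\bM_v\preceq\sum_{u\ne v}(\bY_v\bS_{uv})\bY_v^*.
\]
Because $(\bY_v+\bZ_v)\bPi_u=\bzero$, we have
\[
(\bY_v\bS_{uv})(\bY_v\bS_{uv})^*=\bY_v\bPi_u\bY_v^*=\bZ_v\bPi_u\bZ_v^*,
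\]
and so $s_n(\bY_v\bS_{uv})=o(n^{-\alpha/2})$. Thus each $\bK_v^\circ-\bM_v$ is negligible, and so is $\bR=\bK-\bM$. Every positive operator $\bR$ satisfies $\bR\preceq|V|\bR^{\mathrm d}$ by Cauchy--Schwarz, and we may take $\bM'=\bM+|V|\bR^{\mathrm d}$.
\end{proof}

\subsection{The Weyl Law}

Decoupling reduces the problem to block diagonal data, for which only the eigenvalues matter.

\begin{lemma}\label{lem:compare}
Let $\bD$ and $\bD'$ be positive trace-class block diagonal operators, possibly on different spaces. If $\lambda_{n+k}(\bD_v)\le c\,\lambda_n(\bD'_v)$ for all $n\ge1$ and $v\in V$, then $\tau_{q+k|V|}(\bD)\le c\,\tau_q(\bD')$ for all $q$.
\end{lemma}

\begin{proof}
Matching eigenvectors in order, we can write $\bD=\bF+c\bA\bD'\bA^*$. Here $\bF\succeq\bzero$ consists of the $k$ leading eigenpairs of each block, and $\bA$ is a block diagonal contraction. If $\bP\in\sC_G(\bD')$, then $\bF+c\bA\bP\bA^*\in\sC_G(\bD)$. Now use \eqref{eqn:add} and $\lambda_n(\bA\bP\bA^*)\le\lambda_n(\bP)$.
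\end{proof}

Given weights $w$, let $\bLam$ be the block diagonal operator with $\lambda_n(\bLam_v)=w_vn^{-\alpha}$ for all $n\geq1$.

\begin{theorem}[Weyl Law]\label{thm:weyl}
There is a constant $\kappa(G,w)$, depending only on $G$, $w$ and $\alpha$, such that every regular $\bK$ with weights $w$ satisfies
\[
\lim_{q\to\infty}\beta q^\beta\tau_q(\bK)=\kappa(G,w),\qquad \lim_{q\to\infty}\beta q^\beta\sigma_q(\bK)=w(\bK).
\]
\end{theorem}

\begin{proof}
We begin with $\bLam$. Let $\bLam^{(k)}$ be the blockwise direct sum of $k$ copies of $\bLam$. Taking $k$ copies of a completion shows that $\tau_{kq}(\bLam^{(k)})\le k\tau_q(\bLam)$. Also,
\[
\lambda_{n+k}(\bLam_v)\le k^{-\alpha}w_v\lceil n/k\rceil^{-\alpha}=k^{-\alpha}\lambda_n(\bLam^{(k)}_v).
\]
Lemma \ref{lem:compare} now gives $\tau_{k(q+|V|)}(\bLam)\le k^{-\beta}\tau_q(\bLam)$ for all $k$ and $q$. As $\tau_N$ is nonincreasing in $N$,
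\[
\limsup_{N\to\infty}N^\beta\tau_N(\bLam)\le(q+|V|)^\beta\tau_q(\bLam)\quad\mbox{for every }q.
\]
Taking the lower limit in $q$ shows that $\kappa(G,w)=\lim\beta q^\beta\tau_q(\bLam)$ exists.

Next, let $\bD\succeq\bzero$ be block diagonal with $w(\bD_v)=w_v$. For every $c>1$ and all large $k$, Lemma \ref{lem:compare} applies to both pairs $(\bD,\bLam)$ and $(\bLam,\bD)$. Hence $\beta q^\beta\tau_q(\bD)\to\kappa(G,w)$. This covers the operators $\bM$ and $\bM'$ of Theorem \ref{thm:decoupling}.

Adding $\bK-\bM$ maps $\sC_G(\bM)$ into $\sC_G(\bK)$, and adding $\bM'-\bK$ maps $\sC_G(\bK)$ into $\sC_G(\bM')$. By \eqref{eqn:add},
\[
\tau_{q+k}(\bK)\le\tau_q(\bM)+T_k(\bK-\bM),\qquad \tau_{q+k}(\bM')\le\tau_q(\bK)+T_k(\bM'-\bK).
\]
For $k=\lceil\varepsilon q\rceil$, both terms $T_k$ are $o(q^{-\beta})$. Letting $q\to\infty$ and then $\varepsilon\to0$ proves the first limit.

Finally, if $\bP\in\sC_G(\bK)$, then $\bK^{\mathrm d}$ is the average of $\bU\bP\bU$ over the operators $\bU=\sum_v\pm\bE_v$. Concavity gives $T_q(\bP)\le T_q(\bK^{\mathrm d})$. Thus $T_q(\bK)\le\sigma_q(\bK)\le T_q(\bK^{\mathrm d})$, and the second limit follows from $w(\bK)=w(\bK^{\mathrm d})$.
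\end{proof}

\begin{remark}
The condition on $\bK_v^\circ$ cannot be dropped. Let $\bK$ be the covariance of $(Y,Y,Y)$, where the covariance of $Y$ has Weyl constant $1$, and let $G$ be a path. The completion is unique and has Weyl constant $3$. On the other hand, Theorem \ref{thm:perfect} below gives $\kappa(G,w)=(1+2^{1/\alpha})^\alpha>3$ for $w=(1,1,1)$.
\end{remark}

\subsection{Bounds on the Constant}

One principal component can carry an eigenvector from each of several blocks, as long as no two of these blocks are observed together. In the next result, $x_v$ is the proportion of components that serve the block $v$.

\begin{theorem}[Sandwich]\label{thm:sandwich}
For every $G$ and $w$,
\[
\Phi_w(\Qstab)\le\Phi_w(\Thb)\le\kappa(G,w)\le\Phi_w(\Stab).
\]
The last inequality is strict unless $\Phi_w(\Thb)=\Phi_w(\Stab)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The first inequality holds because $\Thb\subset\Qstab$. For the second, let $\bP\in\sC_G(\bLam)$ and put $\bB_v=\sqrt{\bP}\bE_v\sqrt{\bP}$. Then $\bP=\sum_v\bB_v$, and $\bB_v$ has the same nonzero eigenvalues as $\bP_{vv}=\bLam_v$. If $\bPi$ is the projection onto $q$ leading eigenvectors of $\bP$, then
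\begin{equation}\label{eqn:split}
T_q(\bP)=\sum_v\Tr(\bI-\bPi)\bB_v,\qquad \bB_u\bB_v=\sqrt{\bP}\bP_{uv}\sqrt{\bP}=\bzero\mbox{ for }u\sim v.
\end{equation}
Let $\bQ_v$ be the projection onto $\overline{\sR(\bB_v)}$ and put $x_v=\Tr(\bQ_v\bPi)/q$. The Hilbert--Schmidt operators $z=\bPi/\sqrt q$ and $z_v=\bQ_v\bPi/\sqrt q$ show that $x\in\Thb$. Applying \eqref{eqn:kyfan} with $\bW=\bQ_v\bPi\bQ_v$, we get
\[
\Tr(\bI-\bPi)\bB_v\ge T_{\lceil qx_v\rceil}(\bLam_v)\ge\frac{w_v}{\beta}(qx_v+2)^{-\beta}.
\]
Hence $\beta q^\beta\tau_q(\bLam)\ge\min_{x\in\Thb}\sum_vw_v(x_v+2/q)^{-\beta}$. By compactness, the right side tends to $\Phi_w(\Thb)$.

\emph{Upper bound.} Let $\bD\succeq\bzero$ be any block diagonal operator with $w(\bD_v)=w_v$. Write $\bD_v=\sum_ng_{v,n}\otimes g_{v,n}$ with orthogonal vectors satisfying $\|g_{v,n}\|^2=\lambda_n(\bD_v)$. Let $x$ minimize $\Phi_w$ on $\Stab$; its coordinates are positive. Since $x$ is the mean of the indicator of a random stable set, the law of large numbers provides stable sets $S_1,S_2,\dots$ such that
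\[
k_v(q)=\#\{i\le q:v\in S_i\}=x_vq+o(q).
\]
Define
\begin{equation}\label{eqn:fold}
f_i=\sum_{v\in S_i}g_{v,k_v(i)},\qquad \bL=\sum_{i\ge1}f_i\otimes f_i.
\end{equation}
Each $g_{v,n}$ occurs in exactly one $f_i$, and no $f_i$ involves two adjacent blocks. Thus $\bL\in\sC_G(\bD)$. Furthermore $T_q(\bL)\le\sum_{i>q}\|f_i\|^2=\sum_vT_{k_v(q)}(\bD_v)$, and so
\begin{equation}\label{eqn:foldbound}
\kappa(G,w)\le\liminf_q\beta q^\beta T_q(\bL)\le\limsup_q\beta q^\beta T_q(\bL)\le\Phi_w(\Stab).
\end{equation}

\emph{Strictness.} Suppose that $y\in\Thb$ has $\Phi_w(y)<\Phi_w(x)$. Then $y$ has positive coordinates. Normalizing the vectors in the definition of $\Thb$, we obtain unit vectors $z$ and $\hat z_v$ with $y_v=\langle z,\hat z_v\rangle^2$ and $\hat z_u\perp\hat z_v$ for $u\sim v$. Fix $q$, put $m=\lfloor\varepsilon q\rfloor$ and $h_{v,j}=g_{v,k_v(q)+j}$, and define
\[
\bL_j=\sum_{u,v}\langle\hat z_u,\hat z_v\rangle\,h_{u,j}\otimes h_{v,j},\qquad
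\bP=\sum_{i\le q}f_i\otimes f_i+\sum_{j\le m}\bL_j+\sum_v\sum_{j>m}h_{v,j}\otimes h_{v,j}.
\]
Again $\bP\in\sC_G(\bD)$. We have $\bL_j\succeq h\otimes h$ for $h=\sum_v\langle z,\hat z_v\rangle h_{v,j}$, so $T_1(\bL_j)\le\sum_v(1-y_v)\|h_{v,j}\|^2$. By \eqref{eqn:add},
\[
T_{q+m}(\bP)\le\sum_v\Big[(1-y_v)T_{k_v(q)}(\bD_v)+y_vT_{k_v(q)+m}(\bD_v)\Big].
\]
Letting $q\to\infty$ yields
\[
\kappa(G,w)\le(1+\varepsilon)^\beta\sum_vw_v\Big[(1-y_v)x_v^{-\beta}+y_v(x_v+\varepsilon)^{-\beta}\Big].
\]
At $\varepsilon=0$ the right side equals $\Phi_w(x)$, and its derivative in $\varepsilon$ is
\[
\beta\sum_vw_vx_v^{-\alpha}(x_v-y_v)=\langle\nabla\Phi_w(x),y-x\rangle\le\Phi_w(y)-\Phi_w(x)<0.
\]
Hence $\kappa(G,w)<\Phi_w(\Stab)$.
\end{proof}

In particular $\kappa(G,w)>0$, so $T_q(\bP)$ has the exact order $q^{-\beta}$ for every completion of a regular operator.

\section{Perfect Graphs and Quantum Colorings}\label{sec:graphs}

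\subsection{An Exact Formula}

\begin{theorem}[Perfect Graphs]\label{thm:perfect}
For a graph $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is perfect.
\item $\kappa(G,w)=\Phi_w(\Qstab)$ for all $w\in(0,\infty)^V$.
\item $\kappa(G,w)=\Phi_w(\Stab)$ for all $w\in(0,\infty)^V$.
\end{enumerate}
If these hold and $\bK$ is regular with weights $w$, then the numbers that occur as Weyl constants of elements of $\sC_G(\bK)$ form exactly the interval $[\kappa(G,w),w(\bK)]$.
\end{theorem}

\begin{proof}
If $G$ is perfect, then $\Stab=\Qstab$, and Theorem \ref{thm:sandwich} gives (2) and (3).

For the converses, we claim that for convex corners $A\subsetneq B$ there is a $w$ with $\Phi_w(B)<\Phi_w(A)$. Choose $x\in B\setminus A$ with positive coordinates, and choose $y$ with $\langle y,x\rangle>\max_{x'\in A}\langle y,x'\rangle$. Replacing $y$ by its positive part does not change the maximum, because $A$ is a corner. After a small perturbation we may therefore assume that all $y_v>0$. Put $w_v=y_vx_v^\alpha$, so that $\nabla\Phi_w(x)=-\beta y$. By convexity, every $x'\in A$ satisfies
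\[
\Phi_w(x')\ge\Phi_w(x)+\beta\langle y,x-x'\rangle>\Phi_w(x),
\]
which proves the claim. Now let $G$ be imperfect. By Theorem \ref{thm:sandwich}, the claim for $\Thb\subsetneq\Qstab$ contradicts (2), and the claim for $\Stab\subsetneq\Thb$ contradicts (3).

Let $G$ be perfect and write $\kappa=\kappa(G,w)$. By Theorem \ref{thm:weyl}, no Weyl constant outside $[\kappa,w(\bK)]$ occurs. The value $w(\bK)$ is attained by $\bK$. Given $0<\theta\le1$, choose a set of positive integers of density $\theta$. Split the operator of Theorem \ref{thm:decoupling} as $\bM=\bD+\bD'$, where $\bD_v$ consists of the eigenpairs of $\bM_v$ with index in this set. Then $w(\bD_v)=\theta^\alpha w_v$ and $w(\bD'_v)=(1-\theta)^\alpha w_v$. By \eqref{eqn:foldbound}, the operator $\bL\in\sC_G(\bD)$ in \eqref{eqn:fold} has $w(\bL)=\theta^\alpha\kappa$. Its range is orthogonal to that of $\bD'$. Hence $\bP=\bL+\bD'+(\bK-\bM)$ is a completion of $\bK$ with
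\[
w(\bP)^{1/\alpha}=\theta\kappa^{1/\alpha}+(1-\theta)w(\bK)^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{example}[The Pentagon]
Let $G$ be the $5$-cycle, $\alpha=2$ and $w_v=1$. By symmetry and convexity, the minimizers of $\Phi_w$ on $\Qstab$, $\Thb$ and $\Stab$ are constant vectors. Their entries are $1/2$, $1/\sqrt5$ (see \cite{lovasz}) and $2/5$. Thus $5\sqrt5\le\kappa(G,w)<25/2$, whereas the clique constraints give only $10$. We do not know the exact value.
\end{example}

\subsection{Uncomputability}

Let $\Gamma$ be a finite graph and $\pi$ a rational probability distribution on its edges. A \emph{quantum $3$-coloring} of dimension $d$ assigns to each vertex $v$ three projections $\bC_{v,1},\bC_{v,2},\bC_{v,3}$ on $\mathbb{C}^d$ with sum $\bI$. Define
\[
\Delta(\Gamma,\pi)=\inf\ \sum_{uv}\pi(uv)\sum_{a=1}^3\frac1d\Tr\bC_{u,a}\bC_{v,a}\in[0,1],
\]
where the first sum runs over the edges and the infimum over all dimensions and all quantum $3$-colorings. We use the following consequence of $\mathrm{MIP}^*=\mathrm{RE}$, due to Culf and Mastel \cite{culf}; see also Harris \cite[Theorem 6.4]{harris}, where it is stated for uniform $\pi$.

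\begin{theorem}[\cite{culf,harris}]\label{thm:cm}
There is a $\gamma>0$ such that no algorithm, given $(\Gamma,\pi)$, distinguishes $\Delta(\Gamma,\pi)=0$ from $\Delta(\Gamma,\pi)\ge\gamma$.
\end{theorem}

We show that, for a suitable graph $G$, a completion that nearly attains the clique bound induces a good quantum coloring on its leading eigenspace.

\begin{theorem}[Uncomputability]\label{thm:uncomputable}
For each $\alpha>1$ there is an $\varepsilon_0>0$ such that no algorithm, given $G$ and weights $w_v$ that are squares of rationals, approximates $\kappa(G,w)$ within a factor $1+\varepsilon_0$.
\end{theorem}

\begin{proof}
Given $(\Gamma,\pi)$, delete the edges of probability zero and then the isolated vertices. In this proof $u,v$ denote vertices of $\Gamma$. Put $d_v=\sum_u\pi(uv)\le1$, and let $w_v\le1$ be the least integer power of $4$ with $w_v\ge d_v$. As $\sum_vd_v=2$, we have $W=\sum_vw_v\le8$.

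Let $V$ consist of the pairs $(v,a)$ with $a\in\{1,2,3\}$, and give $(v,a)$ the weight $w_v$. In $G$, join $(v,a)$ to $(v,b)$ for $a\ne b$, and join $(u,a)$ to $(v,a)$ for each edge $uv$ of $\Gamma$. This is the classical reduction from colorings to stable sets. Writing $\kappa=\kappa(G,w)$ and $\Delta=\Delta(\Gamma,\pi)$, we claim that
\begin{equation}\label{eqn:gap}
\frac{\kappa}{W}\le3^\alpha\ \mbox{ if }\Delta=0,\qquad \frac{\kappa}{W}\ge3^\alpha\Big(1+\frac{\beta\Delta^2}{4096}\Big)\ \mbox{ if }\Delta>0.
\end{equation}
The theorem follows, since a fixed rational threshold for a sufficiently good approximation of $\kappa/W$ would separate the two cases of Theorem \ref{thm:cm}.

\emph{The case $\Delta=0$.} Take a sequence of quantum colorings approaching the infimum. Regard $\mathbb{C}^d$ as $\bbR^{2d}$, form the direct sum over the three cyclic shifts of the colors, and take multiple copies. This gives, along a sequence $k\to\infty$, projections $\bC_i$ of rank $k$ on $\bbR^{3k}$, indexed by $i\in V$, with $\Tr\bC_i\bC_j=o(k)$ for $i\sim j$.

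Let $\bW_i:\bbR^k\to\bbR^{3k}$ be an isometry onto $\sR(\bC_i)$. The block matrix $\bA=[\bW_i^*\bW_j]$ is positive, has rank at most $3k$, and has identity diagonal blocks. Let $\bN$ agree with $\bA$ on the blocks $i\sim j$ and vanish elsewhere. Since $\|\bW_i^*\bW_j\|_1^2\le k\Tr\bC_i\bC_j$, we have $\|\bN\|_1=o(k)$. The block diagonal matrix $\bZ=|V|\,|\bN|^{\mathrm d}$ satisfies $\bZ\succeq|\bN|\succeq\bN$. Therefore $\bA+(\bZ-\bN)\in\sC_G(\bI+\bZ)$, and
\[
\tau_{3k}(\bI+\bZ)\le\Tr(\bZ-\bN)=o(k).
\]
Let $\bLam'$ consist of the $k$ leading eigenpairs of each block of $\bLam$, and put $m=\lceil\varepsilon k\rceil$. Then $\lambda_{n+m}(\bLam'_i)\le m^{-\alpha}\lambda_n(\bI+\bZ_i)$ for all $n$. Lemma \ref{lem:compare} gives $\tau_{3k+m|V|}(\bLam')=o(k^{-\beta})$. Adding $\bLam-\bLam'$ to a completion of $\bLam'$, we obtain
\[
\tau_{3k+m|V|}(\bLam)\le o(k^{-\beta})+\Tr(\bLam-\bLam')=\Big(\frac{3W}{\beta}+o(1)\Big)k^{-\beta}.
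\]
Thus $\kappa\le3W(3+\varepsilon|V|)^\beta$, and we let $\varepsilon\to0$.

\emph{The case $\Delta>0$.} Let $q=3k$ and $\bP\in\sC_G(\bLam)$, and take $\bB_{v,a}$ and $\bPi$ as in \eqref{eqn:split}. Diagonalize
\[
\bB_{v,a}=w_v\sum_nn^{-\alpha}\xi_{v,a,n}\otimes\xi_{v,a,n}.
\]
Eigenvectors belonging to adjacent vertices of $G$ are orthogonal. In particular, for fixed $v$ the vectors $\xi_{v,a,n}$ are orthonormal, so the numbers $p_{v,a,n}=\|\bPi\xi_{v,a,n}\|^2$ have sum at most $q$. Define
\[
e_v=\frac1q\sum_a\sum_{n\le k}(1-p_{v,a,n}),\qquad\mbox{so that}\qquad\sum_a\sum_{n>k}p_{v,a,n}\le qe_v.
\]
It follows that
\[
\sum_{a,n}n^{-\alpha}(1-p_{v,a,n})\ge3\sum_{n>k}n^{-\alpha}+\sum_a\sum_{n\le k}(n^{-\alpha}-k^{-\alpha})(1-p_{v,a,n}).
\]
Fix $0<\theta<1$. For $n\le(1-\theta)k$ we have $n^{-\alpha}-k^{-\alpha}\ge\theta k^{-\alpha}$, and at most $\theta k+1$ other indices $n\le k$ remain. The last double sum is therefore at least $3\theta k^{-\beta}(e_v-\theta-1/k)$. Summing over $v$ in \eqref{eqn:split} gives, uniformly in $\bP$,
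\begin{equation}\label{eqn:stability}
\beta q^\beta T_q(\bP)\ge3^\alpha W+3^\alpha\beta\theta\Big(\sum_vw_ve_v-\theta W\Big)-o(1).
\end{equation}

We now construct a coloring on $\sR(\bPi)$. Let $\bF_{v,a}$ be the projection onto the span of $\{\xi_{v,a,n}\}_{n\le k}$, and put $\bF_v=\sum_a\bF_{v,a}$. This is a projection of rank $q$ with $\Tr\bPi\bF_v=q(1-e_v)$. Let $s_1,\dots,s_q\in[0,1]$ be the singular values of $\bPi:\sR(\bF_v)\to\sR(\bPi)$. Mapping right singular vectors to left ones defines a partial isometry $\bU_v$ with $\bU_v^*\bU_v=\bF_v$, $\bU_v\bU_v^*=\bPi$ and
\[
\|\bU_v-\bF_v\|_2^2=2q-2\sum_js_j\le2q-2\sum_js_j^2=2qe_v.
\]
The projections $\bC_{v,a}=\bU_v\bF_{v,a}\bU_v^*$ form a quantum $3$-coloring of dimension $q$. For an edge $uv$ of $\Gamma$ we have $\bF_{u,a}\bF_{v,a}=\bzero$, and hence
\begin{align*}
\sum_a\Tr\bC_{u,a}\bC_{v,a}&=\sum_a\|\bF_{u,a}(\bU_u^*\bU_v-\bF_u\bF_v)\bF_{v,a}\|_2^2\\
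&\le\|\bU_u^*\bU_v-\bF_u\bF_v\|_2^2\le4q(e_u+e_v).
\end{align*}
Averaging over $\pi$ gives $\Delta\le4\sum_vd_ve_v\le4\sum_vw_ve_v$. As $W\le8$, we have $\sum_vw_ve_v\ge\Delta W/32$. Substituting this in \eqref{eqn:stability} with $\theta=\Delta/64$ proves \eqref{eqn:gap}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Brownian Motion and Stationary Processes}

From now on $\sH=L^2[0,1]$, and $\bK$ is the integral operator of one of the following kernels:
\begin{enumerate}
\item[(a)] $K(s,t)=\min(s,t)$, with $\alpha=2$.
\item[(b)] $K(s,t)=\int_{\bbR}e^{i(s-t)\xi}f(\xi)\,d\xi$, where $f$ is even, continuous and positive, and $|\xi|^\alpha f(\xi)\to c\in(0,\infty)$ as $|\xi|\to\infty$.
\end{enumerate}
Case (b) contains the Mat\'ern kernel of smoothness $\nu$, with $\alpha=2\nu+1$.

\begin{lemma}\label{lem:regular}
For every finite partition of $[0,1]$ into intervals $J_v$ of positive length, $\bK$ is regular with respect to $\sH_v=L^2(J_v)$, with weights $w_v=w(\bK)|J_v|^\alpha$.
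\end{lemma}

\begin{proof}
In case (a), the process is the sum of a Brownian bridge on $J_v$, extended by zero, and an independent process that is affine on $J_v$. The covariance of the bridge is thus dominated by $\bK$, hence by $\bK_v^\circ\preceq\bK_{vv}$, and it differs from $\bK_{vv}$ by an operator of rank at most two. Its eigenvalues are $|J_v|^2/(\pi n)^2$, which proves the assertion.

In case (b), Widom's theorem \cite{widom} states that $\lambda_n(\bK_{vv})$ is asymptotic to $2\pi f(\pi n/|J_v|)$. Thus $w(\bK_{vv})=2\pi c(|J_v|/\pi)^\alpha$, and it remains to bound $\lambda_n(\bK_v^\circ)$ from below. With $\hat g(\xi)=\int g(t)e^{-it\xi}dt$, the reproducing kernel norm of $K$ on $\bbR$ is
\[
\|g\|_K^2=(2\pi)^{-2}\int|\hat g(\xi)|^2/f(\xi)\,d\xi.
\]
If $g_1,\dots,g_n$ are supported in $J_v$ and orthonormal for this norm, then $\sum_jg_j\otimes g_j\preceq\bK$ by Bessel's inequality, and hence $\sum_jg_j\otimes g_j\preceq\bK_v^\circ$. So $\lambda_n(\bK_v^\circ)$ is at least the minimum of $\|g\|_{L^2}^2/\|g\|_K^2$ on their span.

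Fix $\ell<|J_v|$ and a smooth $\varphi$ supported inside $J_v$ with $\sum_{j\in\mathbb Z}\varphi(t+j\ell)^2=1$ for all $t$. Consider the functions $g=\varphi p$, where $p$ is an $\ell$-periodic trigonometric polynomial of degree at most $m$. They satisfy $\|g\|_{L^2}=\|p\|_{L^2[0,\ell]}$ and form a space of dimension $n=2m+1$. Put $R=2\pi m/\ell$ and fix an integer $r\ge\alpha/2$. Leibniz's rule gives $\|g^{(r)}\|_{L^2}\le(R^r+O(R^{r-1}))\|g\|_{L^2}$ uniformly in $p$. By H\"older's inequality,
\[
\int|\xi|^\alpha|\hat g(\xi)|^2d\xi\le(2\pi+o(1))R^\alpha\|g\|_{L^2}^2.
\]
For every $\varepsilon>0$ we have $1/f(\xi)\le(1+\varepsilon)|\xi|^\alpha/c+C_\varepsilon$. It follows that $\|g\|_K^2\le(1+o(1))R^\alpha\|g\|_{L^2}^2/(2\pi c)$. Therefore $\liminf n^\alpha\lambda_n(\bK_v^\circ)\ge2\pi c(\ell/\pi)^\alpha$, and we let $\ell\uparrow|J_v|$.
\end{proof}

\subsection{Sharp Sensitivity Bounds for PCA from Fragments}

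For $\Omega\subset[0,1]^2$, let $\sC_\Omega$ be the set of positive trace-class operators whose kernels agree with $K$ almost everywhere on $\Omega$. When the limit exists, define
\[
\rho(\Omega)=\lim_{q\to\infty}\ \inf_{\bP\in\sC_\Omega}\frac{T_q(\bP)}{T_q(\bK)}.
\]
Every domain below contains the diagonal squares of some partition into intervals. By Theorem \ref{thm:weyl}, the corresponding supremum tends to $1$. Thus, to leading order, a wrong completion can only understate the unexplained variance, and $\rho(\Omega)$ is the worst factor by which it can do so.

\begin{corollary}[Serrated Domains]
Let $I_1,\dots,I_r$ be subintervals covering $[0,1]$, let $\Omega=\bigcup_jI_j\times I_j$, and let $J_v$ be the open intervals between consecutive endpoints. Then
\[
\rho(\Omega)=\min\Big\{\sum_v|J_v|^\alpha x_v^{1-\alpha}:\ x_v>0,\ \sum_{J_v\subset I_j}x_v\le1\mbox{ for every }j\Big\}.
\]
The Weyl constants occurring in $\sC_\Omega$ form the interval $[\rho(\Omega)w(\bK),w(\bK)]$.
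\end{corollary}

\begin{proof}
We may take the $I_j$ closed, discard those contained in another, and order the rest from left to right. We have $\sC_\Omega=\sC_G(\bK)$, where $G$ is the intersection graph of the integer intervals $\{j:J_v\subset I_j\}$. This graph is perfect. Pairwise intersecting intervals have a common point, so the cells of any clique lie in a single $I_j$. Apply Theorem \ref{thm:perfect} and Lemma \ref{lem:regular}.
\end{proof}

\begin{example}
For Brownian motion observed on $[0,2/3]$ and $[1/3,1]$, as in \cite[Example 3.4]{completion}, we find $\rho=(1+\sqrt2)^2/9\approx0.648$. There is a completion with $(\pi n)^2\lambda_n\to b$ if and only if $(1+\sqrt2)^2/9\le b\le1$.
\end{example}

A band is not a finite union of blocks, but it can be enclosed between two such unions.

\begin{theorem}[Bands]\label{thm:band}
Let $0<\delta\le1$ and $\Omega=\{(s,t):|s-t|\le\delta\}$. Write $1=k\delta+\eta$ with $k$ an integer and $0\le\eta<\delta$. Then $\rho(\Omega)=Z^\alpha$, where
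\[
Z=\eta\,(k+1)^{1/\alpha}+(\delta-\eta)\,k^{1/\alpha}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $N(t)=\#\{j\in\mathbb Z:t+j\delta\in[0,1]\}$, so that $Z=\int_0^\delta N^{1/\alpha}$. The $\delta$-periodic function $\psi=N^{1/\alpha}/Z$ has integral $1$ over every interval of length $\delta$, and
\[
\int_0^1\psi^{-\beta}=\int_0^\delta N\psi^{-\beta}=Z^\alpha.
\]
Partition $[0,1]$ into intervals $J_v$ of equal length $h$, and join two of them if their distance is at most $\delta$. This gives an interval graph $G$ with $\sC_G(\bK)\subset\sC_\Omega$. Every clique lies in an interval of length $\delta+2h$, so $x_v=(1+2h\sup\psi)^{-1}\int_{J_v}\psi$ defines a point of $\Qstab$. By Jensen's inequality,
\[
\sum_v|J_v|^\alpha x_v^{-\beta}\le(1+2h\sup\psi)^\beta Z^\alpha.
\]
Applying Theorem \ref{thm:perfect} and letting $h\to0$ bounds the upper limit in the definition of $\rho(\Omega)$ by $Z^\alpha$.

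\emph{Lower bound.} If $\eta=0$, cut $[0,1]$ into $k$ intervals of length $\delta$ and let $G$ have no edges. Then $\sC_\Omega\subset\sC_G(\bK)$, and Theorem \ref{thm:sandwich} bounds the lower limit by $k\delta^\alpha=Z^\alpha$.

If $\eta>0$, cut $[0,1]$ into consecutive intervals $A_0,B_0,A_1,\dots,B_{k-1},A_k$ with $|A_j|=\eta$ and $|B_j|=\delta-\eta$. Let $G$ be the path joining consecutive intervals. Again $\sC_\Omega\subset\sC_G(\bK)$. For $x\in\Qstab$, let $a$ and $b$ be the averages of $x$ over the $A_j$ and over the $B_j$. Multiply $x_{A_j}+x_{B_j}\le1$ by $k-j$, multiply $x_{B_j}+x_{A_{j+1}}\le1$ by $j+1$, and sum over $0\le j<k$. This gives $a+b\le1$. By convexity and H\"older's inequality,
\[
\sum_v|J_v|^\alpha x_v^{-\beta}\ge(k+1)\eta^\alpha a^{-\beta}+k(\delta-\eta)^\alpha b^{-\beta}\ge Z^\alpha,
\]
and Theorem \ref{thm:sandwich} completes the proof.
\end{proof}

Consider the number of components needed to bring the unexplained variance below a given tolerance. As the tolerance tends to $0$, the least such number over all completions is asymptotic to $\rho(\Omega)^{1/\beta}$ times the true one. For a band with $\delta=1/k$ this factor is exactly $\delta$, whatever the smoothness of the process.

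\subsection{Disconnected Fragments}

The formulas above rely on each sample being observed on one interval. If samples may be observed on a union of two intervals, then every graph occurs. Taking the lengths $|J_v|$ proportional to $\sqrt{w_v}$ in Theorem \ref{thm:uncomputable} and using Lemma \ref{lem:regular}, we obtain the following.

\begin{corollary}[Two-Piece Fragments]
Let $K$ be the covariance of Brownian motion. Partition $[0,1]$ into finitely many intervals $J_v$ with rational endpoints, and let $\Omega$ be a union of squares $(J_u\cup J_v)^2$ that covers the diagonal. Then $\rho(\Omega)$ exists. However, there is an $\varepsilon_0>0$ such that no algorithm, given $\Omega$, approximates $\rho(\Omega)$ within a factor $1+\varepsilon_0$.
\end{corollary}

\end{document}
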